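# Convergence of the Automata Algorithm for Relaxation Labeling on Images of Unbounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic automata algorithm for relaxation labeling is analyzed with no bound on the number of objects. The compatibility functions are symmetric, ties are broken by a fixed margin, and the initial probabilities are noisy. It is proved that, along the associated differential equation, the expected total time for which an average object is ambiguous is bounded independently of the size of the problem. Consequently, on every stationary infinite image, the equation converges almost surely to a consistent unambiguous labeling. The algorithm itself, with one small step size, labels all large images from such a source consistently except for an arbitrarily small fraction of objects. No fixed step size does this for all problems of bounded degree, but a randomly drawn step size does. With step sizes no smaller than $a_*$, the optimal worst-case error is of order $1/\log\log(1/a_*)$.

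**Index Terms**—Relaxation labeling, learning automata, replicator dynamics, saddle points, stationary random fields.

## I. INTRODUCTION

Relaxation labeling [3], [4] reduces the ambiguity of noisy local measurements by letting neighboring objects in an image adjust their label probabilities to one another. The goal is to give each object a single label, namely the one best supported by the labels of its neighbors. In the automata algorithm of Thathachar and Sastry [2], each object draws a label, passes only this label to its neighbors, and reinforces it with a step size $a$.

Sastry and Thathachar [1] studied the algorithm for symmetric compatibility functions through the ordinary differential equation (ODE) that approximates it for small $a$. They argued that it converges to a consistent assignment and suggested that the limit is unambiguous [1, Remark 3.2]. Their argument fixes the problem and then lets $a$ tend to zero. But a parallel algorithm for images is meant to run with the same step size and the same number of iterations, however many pixels there are. Whether the algorithm works in that regime was left open.

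Later results do not settle the question. Relaxation labeling is closely related to replicator dynamics [5], which reaches unambiguous states from almost every starting point in a fixed generic problem [6], [7]. Those arguments give no time bound. Polynomial bounds have been obtained by injecting noise at every step [6], [8]. Without such noise, gradient descent from a random start can stay near saddle points for an exponentially long time [9], and multiplicative updates can need exponential time to become approximately consistent [10]. On infinite lattices, the energy argument of Nanda, Newman and Stein [11] proves convergence of single-site flip dynamics when each flip gains a definite amount. It fails here, because probabilities can linger or drift near ambiguous stationary points with arbitrarily small gain.

In this paper we prove a bound on the total ambiguity per object that depends on neither the number of objects nor the time horizon (Theorem 3.1). From it we obtain size-independent guarantees for the unmodified stochastic algorithm, both in the worst case (Theorem 3.2) and for stationary images (Theorem 3.3). We also show that the worst-case guarantee is optimal (Theorem 3.4). We know of no earlier size-independent guarantee of consistency for this algorithm or its ODE.

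## II. RELAXATION LABELING

There are $N$ objects and $M\ge2$ labels, and we put $n=MN$. A label assignment is a column vector $P=(p_1,\dots,p_N)\in\mathbb R^n$ in which each $p_i$ is a probability vector. A labeling $\sigma=(\sigma_1,\dots,\sigma_N)$ is identified with the unambiguous assignment $p_i=e_{\sigma_i}$, where $e_q$ is the $q$-th unit vector.

The compatibility functions satisfy $r_{ij}(q,s)=r_{ji}(s,q)\ge0$ and $r_{ii}=0$. They form the blocks $R_{ij}$ of a symmetric $n\times n$ matrix $R$. We also allow data terms $h_{iq}\ge0$, which are zero in [1]. The support for label $q$ at object $i$ is
$$S_{iq}(P)=h_{iq}+\sum_{j,s}r_{ij}(q,s)p_{js}.\tag{1}$$
Let $\rho_{ij}=\max_{q,s}r_{ij}(q,s)$. We scale the problem so that
$$h_{iq}+\sum_j\rho_{ij}\le1\quad\text{for all }i,q.\tag{2}$$
Objects $i$ and $j$ are neighbors if $\rho_{ij}>0$. Distances between objects are measured in this graph.

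**Definition 2.1:** Object $i$ is *consistent* in the labeling $\sigma$ if $S_{i\sigma_i}(\sigma)\ge S_{iq}(\sigma)$ for all $q$. The labeling is consistent if every object is.

**Definition 2.2:** The problem has *margin* $\gamma\in(0,1]$ if $S_{iq}(\sigma)\ge\gamma$ and $|S_{iq}(\sigma)-S_{is}(\sigma)|\ge\gamma$ for all labelings $\sigma$, objects $i$ and labels $q\ne s$.

All problems below are assumed to have margin $\gamma$.

**Remark 2.1:** Any quantized problem can be given a margin. Suppose that $r$ and $h$ take nonnegative integer values and that the left side of (2) is at most $I$. Add $q/M$ to $h_{iq}$ and divide everything by $I+1$. The new problem has margin $1/(M(I+1))$, and an object that is consistent for it is consistent for the original problem. For bounded neighborhoods and fixed precision, this margin does not depend on $N$.

We write $P=\pi(y)$, for $y\in\mathbb R^n$, if
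$$p_{iq}=e^{y_{iq}}\Big/\sum_s e^{y_{is}}.\tag{3}$$

**Definition 2.3:** The initial assignment $\pi(y(0))$ is *$\phi$-noisy* if the $y_{iq}(0)$ are independent and have unimodal densities bounded by $\phi$.

Arbitrary scores corrupted by independent Gaussian noise are an example. The suprema of such a density over the intervals $[k,k+1]$, $k\in\mathbb Z$, sum to at most $1+2\phi$. Hence, for measurable $Z\subset\mathbb R^n$,
$$\Pr\{y(0)\in Z\}\le(1+2\phi)^n\sup_U\operatorname{vol}(Z\cap U),\tag{4}$$
where $U$ ranges over unit cubes. All cubes in this paper are parallel to the axes.

**Remark 2.2:** Some noise is needed to bound the ambiguity. Two objects that simply prefer to agree on one of two labels have the isolated consistent assignment $p_1=p_2=(\frac12,\frac12)$, a saddle point at which the ODE stays forever. This example also shows that [1, Lemma 2.2(b)], which we do not use, does not hold as stated.

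### Ambiguity and Instability

For an assignment $P$, define
$$w_i=\sum_{q\ne s}p_{iq}p_{is},\qquad W_i=\operatorname{diag}(p_i)-p_ip_i^T,\qquad g_i=S_i^TW_iS_i.\tag{5}$$
We call $w_i=1-\|p_i\|_2^2$ the *ambiguity* of object $i$. Note that $1-\max_qp_{iq}\le w_i$.

Let $W$ be the block diagonal matrix with blocks $W_i$. It is the derivative of $\pi$. Put $H=W^{1/2}RW^{1/2}$, and let $\chi(P)$ be the sum of the positive eigenvalues of $H$. The use of $\operatorname{tr}H=0$ in the next lemma follows [6].

**Lemma 2.1:** For every assignment and every $\eta>0$,

a) $\|W_iS_i\|_1\le\min\{w_i,\sqrt{2w_ig_i}\}$;

b) $\gamma^2\sum_iw_i\le2\sum_ig_i+4\chi$;

c) $\gamma^2\sum_{i:\,w_i\le\eta}w_i\le2\sum_ig_i+2\eta\sum_iw_i$.

*Proof:* We have
$$W_i=\tfrac12\sum_{q\ne s}p_{iq}p_{is}(e_q-e_s)(e_q-e_s)^T.\tag{6}$$
Thus $\|W_iS_i\|_1\le\sum_{q\ne s}p_{iq}p_{is}|S_{iq}-S_{is}|$. Part a) follows from (2) and the Cauchy–Schwarz inequality.

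Draw a labeling $\alpha$ with independent $\alpha_j$ distributed as $p_j$. The vector $S_i(\alpha)$ has mean $S_i(P)$ and covariance $\sum_jR_{ij}W_jR_{ij}^T$. By (6) and the margin,
$$\tfrac12\gamma^2w_i\le\mathbf E\,[S_i(\alpha)^TW_iS_i(\alpha)]=g_i+\sum_j\|H_{ij}\|_F^2,\tag{7}$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $|(e_q-e_s)^TR_{ij}(e_{q'}-e_{s'})|\le2\rho_{ij}$, (6) also gives $\|H_{ij}\|_F^2\le\rho_{ij}^2w_iw_j$. Summing (7) over the objects with $w_i\le\eta$ proves c).

The same bound and (2) show that the eigenvalues of $H$ lie in $[-1,1]$. They sum to zero because $R_{ii}=0$. Hence $\|H\|_F^2\le2\chi$, and summing (7) over all objects proves b). ∎

## III. AUTOMATA ALGORITHM FOR LARGE LABELING PROBLEMS

### The Algorithm

The algorithm of [1], [2] has one parameter $a\in(0,1)$.

1) **Initialization:** Set $P^a(0)=\pi(y(0))$ and $k=0$.

2) **Selection:** Each object $i$ independently draws a label $\alpha_i(k)$ from $p_i^a(k)$.

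3) **Response:** Object $i$ receives $\beta_i(k)=S_{i,\alpha_i(k)}(\alpha(k))$.

4) **Update:** Each object sets
$$p_i^a(k+1)=p_i^a(k)+a\beta_i(k)\big(e_{\alpha_i(k)}-p_i^a(k)\big).\tag{8}$$

5) **Iteration:** Increase $k$ and return to step 2.

**Remark 3.1:** In [1] the response is divided by $N$. Our normalization (2) amounts to rescaling the step size, so that responses in sparse problems do not vanish as $N$ grows. All upper bounds below also hold if $\beta_i(k)$ is a random variable in $[0,1]$ whose conditional mean, given the past and $\alpha(k)$, is the value in step 3.

### Analysis of the ODE

The conditional mean of the increment in (8) is $af_i(P^a(k))$, where $f_i=W_iS_i$. The associated ODE is
$$\dot p_i=f_i(P).\tag{9}$$
Its solution is $P(t)=\pi(y(t))$, where
$$y(t)=y(0)+th+Rz(t),\qquad z(t)=\int_0^tP(t')\,dt'.\tag{10}$$
The function $h^TP+\frac12P^TRP$ takes values in $[0,N]$ and has time derivative $\sum_ig_i$. Therefore
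$$\int_0^\infty\sum_ig_i\,dt\le N.\tag{11}$$
The quantity to be bounded is the *total ambiguity*
$$A_T=\int_0^T\sum_iw_i\,dt.$$

We show that ambiguity forces a certain volume to expand at a linear exponential rate, while the number of distinguishable trajectories grows subexponentially in the ambiguity. Comparing expansion with a count of orbits is familiar from Pesin's entropy formula [12]. The first lemma uses the method of monotone indefinite quadratic forms [13], [14]. Here the form is supplied by the symmetry of $R$.

Let $E_+$ be the span of the eigenvectors of $R$ with positive eigenvalues. Let $m$ be its dimension and $\Pi$ the orthogonal projection onto it. We may assume $m\ge1$. Otherwise $\operatorname{tr}R=0$ forces $R=0$, and Lemma 2.1b) with (11) already gives $A_\infty\le2N/\gamma^2$.

**Lemma 3.1:** Fix $T>0$ and $b\in E_+^\perp$. For $v\in E_+$, let $\Psi(v)=\Pi y(T)$, where $y(0)=b+v$. Then $\Psi:E_+\to E_+$ is one-to-one, and
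$$|\det D\Psi(v)|\ge\exp\int_0^T\chi(P(t))\,dt.$$

*Proof:* Let $R^\dagger$ be the pseudoinverse of $R$, and put $Q(x)=x^TR^\dagger x$. Then $Q(\Pi x)\ge Q(x)$ for all $x$.

The difference $\Delta$ of two solutions $y,y'$ starting in $b+E_+$ stays in the range of $R$, by (10). Since $\pi$ is the gradient of a convex function,
$$\frac d{dt}Q(\Delta)=2\Delta^T\big(\pi(y)-\pi(y')\big)\ge0.$$
For distinct starting points we get $Q(\Pi\Delta(T))\ge Q(\Delta(0))>0$. So $\Psi$ is one-to-one.

Let $V(t)$ be the $n\times m$ derivative of $y(t)$ with respect to orthonormal coordinates of $v$. Its columns lie in the range of $R$, and $\dot V=RWV$. The matrix $G=V^TR^\dagger V$ satisfies $\dot G=2V^TWV\succeq0$, so it stays positive definite. With $X=VG^{-1}V^T\succeq0$, we have
$$\frac d{dt}\log\det G=2\operatorname{tr}\big(W^{1/2}XW^{1/2}\big).\tag{12}$$

We claim that $X\succeq R$. Given $x\in\mathbb R^n$, put $x'=(R-X)x$. This vector is in the range of $R$, and $V^TR^\dagger x'=0$. If $Q(x')$ were positive, $Q$ would be positive definite on the $(m+1)$-dimensional span of $x'$ and the columns of $V$, which is impossible. Therefore
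$$0\ge Q(x')=x'^TR^\dagger Rx=x^T(R-X)x,$$
as claimed.

It follows that $W^{1/2}XW^{1/2}$ dominates both $H$ and $0$. Computing its trace in an eigenbasis of $H$ shows that the right side of (12) is at least $2\chi$. Finally, $\Pi V(T)=V(0)D\Psi$ gives $D\Psi^TG(0)D\Psi\succeq G(T)$. Taking determinants completes the proof. ∎

The solutions starting in a unit cube end in a cube of side $T+1$. Used with Lemma 3.1, this fact bounds the ambiguity per object only by $O(\log T)$, which does not give convergence. The next lemma removes $T$ altogether.

**Lemma 3.2:** Let $U$ be a unit cube, $T>0$ and $\lambda\ge4^{10}$. The endpoints $y(T)$ of the solutions with $y(0)\in U$ and $A_T\le2\lambda N$ can be covered by at most
$$\exp\big(C\gamma^{-2}MN\lambda^{9/10}\log(M\lambda)\big)$$
cubes of side 5, where $C$ is an absolute constant.

*Proof:* We describe each such solution by a short program. Put $\tau=\lceil\lambda^{1/5}\rceil$, $\delta=\tau^{-1/2}\le\frac14$ and $\Gamma=e^{10}$. Let $c$ be the center of $U$.

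*Programs.* A program gives each object a finite list of instructions. Running it produces a path $\hat z$, started from zero, together with
$$\hat y(t)=c+th+R\hat z(t),\qquad\hat w_i(t)=w_i\big(\pi(\hat y(t))\big).$$
Each object executes its instructions consecutively from time zero. An instruction consists of a type and two vectors
$$u\in M^{-1}\mathbb Z^M\cap[-2,2]^M,\qquad v\in(M\tau)^{-1}\mathbb Z^M\cap[0,1]^M.$$
When it starts, $\hat z_i$ jumps by $u$ and then moves with velocity $v$. The type determines the duration:

- A *short* instruction lasts for time 1.
- A *long* instruction lasts for time $\tau$.
- A *waiting* instruction lasts until the integral of $\hat w_i$ since its start reaches $1/(4\Gamma)$.

Every instruction lasts for at least $1/(4\Gamma)$. The program therefore determines $\hat y$, by running forward in time, as long as no list is exhausted. The lengths of the waits are computed during the run and need not be recorded.

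*Encoding a solution.* Call $\|z_i-\hat z_i\|_1$ the error of object $i$. We build the program while running it. When object $i$ needs an instruction at a time $t<T$, choose $u$ so that its error after the jump is at most $\frac12$. This is possible if the error before the jump is at most 2. Choose the type and $v$ as follows.

1) If $w_i(t)<\delta$, use a waiting instruction with $v=e_q$, where $q$ is the most probable label in $p_i(t)$.

2) If $w_i(t)\ge\delta$ and the integral of $\|\dot p_i\|_1$ over $[t,t+\tau]\cap[0,T]$ is at most $1/(2\tau)$, use a long instruction with $\|v-p_i(t)\|_1\le1/(2\tau)$.

3) Otherwise, use a short instruction with $v=0$.

As long as all errors are at most 2, (2), (3) and (10) give
$$\|y-\hat y\|_\infty\le\tfrac52,\qquad\Gamma^{-1}\le w_i/\hat w_i\le\Gamma.\tag{13}$$
During a short or a long instruction, the error grows by at most 1. During a waiting instruction, (13) gives $\int w_i\,dt\le\frac14$. By Lemma 2.1a), $p_{iq}$ then stays above $\frac12$, so
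$$\|p_i-e_q\|_1=2(1-p_{iq})\le4p_{iq}(1-p_{iq})\le2w_i.$$
The error thus grows by at most $\frac12$.

So, as long as all errors are at most 2, they are in fact at most $\frac32$. They are continuous apart from the resets. Hence the construction continues up to time $T$, and (13) holds throughout.

*Length of the program.* By Lemma 2.1a) and (11),
$$\mathcal V:=\int_0^T\sum_i\|\dot p_i\|_1\,dt\le\sqrt{2NA_T}\le2N\sqrt\lambda.$$
Also $|\dot w_i|\le\|\dot p_i\|_1$, because the entries of $\dot p_i$ sum to zero. At most $N$ instructions are unfinished at time $T$. We count the others.

During a long instruction $w_i\ge\delta/2$, so the instruction contributes at least $1/(2\delta)$ to $A_T$. There are at most $4\delta\lambda N$ of them.

Each short instruction has an interval of length at most $\tau$ on which $p_i$ has variation more than $1/(2\tau)$. For a given object, no time lies in more than $\tau+1$ of these intervals. So there are at most $2\tau(\tau+1)\mathcal V$ short instructions.

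At most $\mathcal V/\delta$ waiting instructions contain a time at which $w_i>2\delta$. Each of the other waiting instructions has $w_i\le2\delta$ throughout and, by (13), $\int w_i\,dt\ge1/(4\Gamma^2)$. By Lemma 2.1c) and (11), there are at most $8\Gamma^2\gamma^{-2}(1+4\delta\lambda)N$ of these.

The total is $O(\gamma^{-2}\lambda^{9/10}N)$. Writing the $N$ lists in a row with separators gives a word of this order of length over an alphabet of $3(4M+1)^M(M\tau+1)^M+1$ symbols. The word determines $\hat y(T)$, and (13) completes the proof. ∎

**Theorem 3.1:** There is an absolute constant $C_0$ with the following property. Put $\lambda_0=(C_0M/\gamma^4)^{11}$. For every problem with margin $\gamma$, every unit cube $U$ and every $\lambda\ge\lambda_0$,
$$\operatorname{vol}\{y(0)\in U:A_\infty>\lambda N\}\le e^{-\gamma^2\lambda N/8}.\tag{14}$$
In particular, for a $\phi$-noisy initial assignment,
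$$\frac1N\sum_i\mathbf E\int_0^\infty w_i\,dt\le C_1:=\lambda_0+8\gamma^{-2}\big(1+M\log(1+2\phi)\big).\tag{15}$$

*Proof:* Fix $T$, and let $Z$ be the set of $y(0)\in U$ with $\lambda N\le A_T\le2\lambda N$. On $Z$, Lemma 2.1b) and (11) give
$$\int_0^T\chi\,dt\ge\gamma^2\lambda N/4-N/2.$$

A Euclidean ball of radius $3\sqrt n$ in dimension $k\le n$ has volume at most $e^{n/2}\int_{\mathbb R^k}e^{-|x|^2/18}dx\le13^n$. This bounds the volume of the projection of a cube of side 5 onto $E_+$, and that of the projection of $U$ onto $E_+^\perp$.

On each slice $Z\cap(b+E_+)$, change variables by Lemma 3.1 and cover the image by Lemma 3.2. Integrating over $b$ gives
$$\operatorname{vol}Z\le13^{2n}\exp\Big(C\gamma^{-2}MN\lambda^{9/10}\log(M\lambda)+\frac N2-\frac{\gamma^2\lambda N}4\Big).$$
For $\lambda\ge M$ we have $\log(M\lambda)\le220\lambda^{1/110}$. So, if $C_0$ is large enough, the right side is at most $e^{-\gamma^2\lambda N/5}$ for all $\lambda\ge\lambda_0$.

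Sum this bound over $\lambda,2\lambda,4\lambda,\dots$ and let $T\to\infty$ to get (14). By (4), $\Pr\{A_\infty>\lambda N\}\le(1+2\phi)^{MN}e^{-\gamma^2\lambda N/8}$ for $\lambda\ge\lambda_0$. Integrating the smaller of this bound and 1 gives (15). ∎

**Remark 3.2:** The theorem places no condition on the neighborhood graph. By Lemma 2.1a), $C_1$ also bounds the expected total length of the path $p_i(t)$, averaged over objects.

### Analysis of the Algorithm

The standard comparison of (8) with (9) is valid only up to a time of order $\log(1/a)$. To control the final labeling, we show that most objects become insulated from whatever happens later. The first lemma is a form of the classical absorption estimate for reward–inaction schemes [15].

**Lemma 3.3:**

a) Given the past up to step $k$, the probability that object $i$ selects a label other than $q$ at step $k$ or later is at most $(1-p^a_{iq}(k))/(a\gamma)$.

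b) There are numbers $\zeta_a(k)\to0$, depending only on $a,\gamma,M$ and nonincreasing in $a$, such that the sequence $\alpha_i(l)$, $l\ge k$, is constant with probability at least $1-\zeta_a(k)$.

c) $P^a(k)$ converges almost surely to a labeling $\sigma^a$.

*Proof:* Let $\varepsilon(l)$ equal $1-p^a_{iq}(l)$ if $q$ was selected at all steps $k,\dots,l-1$, and zero otherwise. Responses have conditional mean at least $\gamma$, so $\mathbf E\,\varepsilon(l+1)\le(1-a\gamma)\mathbf E\,\varepsilon(l)$, with expectations conditional on the past up to step $k$. The first selection of another label occurs at step $l$ with probability $\mathbf E\,\varepsilon(l)$. Summation proves a). It also shows that $p_i^a\to e_q$ almost surely on the event that $q$ is selected forever.

From any state, with probability at least $(\gamma/2M)^J$, the most probable label is selected with response at least $\gamma/2$ in each of the next $J$ steps. Applying a) after the first such block proves b), with
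$$\zeta_a(k)=\inf_{J\ge1}\left[\big(1-(\gamma/2M)^J\big)^{\lfloor k/J\rfloor}+\frac{(1-a\gamma/2)^J}{a\gamma}\right].$$
Part c) follows. ∎

From now on, each object has at most $D$ neighbors. Put
$$T=\tfrac1{16}\log(1/a),\qquad\theta=\gamma/16,\qquad\kappa=\gamma/200,$$
and fix an integer $L$ with $\frac14\gamma\kappa(1+\gamma/4)^{L-2}\ge3$.

**Definition 3.1:** Given $y(0)$ and $a$, object $j$ is *settled* if $\|y_j(0)\|_\infty\le\theta T$ and, along the ODE, $\int_{\theta T}^Tw_j\,dt\le\gamma/8$.

**Lemma 3.4:** There are $a_0=a_0(M,\gamma)>0$ and $C=C(D,\gamma)$ such that the following holds for $a\le a_0$ and every fixed $y(0)$. Let $\sigma_j$ be a most probable label in $p_j(T)$. If all objects within distance $L+1$ of $i$ are settled, then with probability at least $1-Ca^\kappa$, object $i$ is consistent in $\sigma^a$ and $\sigma^a_i=\sigma_i$.

*Proof:* We take $a$ small throughout.

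*Step 1: The ODE at time $T$.* A settled object has $w_j\le\gamma/8$ at some time in $[\theta T,T]$. By Lemma 2.1a), it has $1-p_{j\sigma_j}\le\gamma/4$ on the whole interval. Also, for any assignment,
$$|S_{jq}(P)-S_{jq}(\sigma)|\le\sum_{j'}\rho_{jj'}(1-p_{j'\sigma_{j'}}).\tag{16}$$

Let $j$ be within distance $L$ of $i$, and let $q^*$ maximize $S_{jq}(\sigma)$. By (16) and the margin, $S_{jq^*}-S_{jq}\ge\gamma/2$ on $[\theta T,T]$ for every $q\ne q^*$. Hence
$$y_{jq^*}(T)-y_{jq}(T)\ge-3\theta T+\tfrac12\gamma(1-\theta)T\ge\gamma T/4.$$
So $q^*=\sigma_j$, which means that $j$ is consistent in $\sigma$. Moreover, $1-p_{j\sigma_j}(T)\le Ma^{\gamma/64}$.

*Step 2: Tracking.* From $f_{jq}=p_{jq}(S_{jq}-p_j^TS_j)$ we get
$$\|f_j(P)-f_j(P')\|_1\le2\|p_j-p_j'\|_1+\sum_{j'}\rho_{jj'}\|p_{j'}-p'_{j'}\|_1.\tag{17}$$
Let $\Delta_k$ be the maximum over all objects $j$ of $\mathbf E\|p_j^a(k)-p_j(ak)\|_1$. For $ak\le T$, the martingale part of $p_j^a(k)$ has expected $\ell^1$ norm at most $\sqrt{2MaT}$. The accumulated error of replacing (9) by Euler steps is at most $3aT$. Thus
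$$\Delta_k\le\sqrt{2MaT}+3aT+3a\sum_{l<k}\Delta_l.$$
Gronwall's inequality, with $e^{3T}=a^{-3/16}$, gives $\Delta_k\le a^{1/4}$.

Define $\varepsilon_j(k)=1-p^a_{j\sigma_j}(\lfloor T/a\rfloor+k)$. For $j$ within distance $L$ of $i$, Step 1 gives
$$\mathbf E\,\varepsilon_j(0)\le Ma^{\gamma/64}+a^{1/4}+a\le a^{2\kappa}.$$

*Step 3: Insulation.* The conditional mean increment of $\varepsilon_j$ is
$$a\,p^a_{j\sigma_j}\sum_{q\ne\sigma_j}p^a_{jq}\,(S_{jq}-S_{j\sigma_j}).$$
It is always at most $a\varepsilon_j$, so $(1+a)^{-k}\varepsilon_j(k)$ is a supermartingale. If $j$ is within distance $L$ of $i$, and $\varepsilon\le\gamma/4$ at $j$ and at all its neighbors, then by (16) the increment is at most $-a\gamma\varepsilon_j/4$.

Put $k_0=\lfloor\kappa a^{-1}\log(1/a)\rfloor$ and $k_l=\lfloor(1+\gamma/4)k_{l-1}\rfloor$. Let $\Omega_l$ be the event that $\varepsilon_j(k)\le\gamma/4$ for all $k\le k_l$ and all $j$ within distance $L-l$ of $i$. The maximal inequality for supermartingales gives
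$$\Pr(\Omega_0^c)\le4\gamma^{-1}(D+1)^La^\kappa.$$

Let $1\le l\le L$, and let $j$ be within distance $L-l$ of $i$. Apply the negative drift bound to $\varepsilon_j$, set to zero once $\varepsilon$ exceeds $\gamma/4$ at $j$ or at a neighbor. This gives
$$\mathbf E[\varepsilon_j(k_{l-1})\mathbf 1_{\Omega_{l-1}}]\le a^{2\kappa}e^{-a\gamma k_{l-1}/4}.\tag{18}$$
Since $k_l-k_{l-1}\le\gamma k_{l-1}/4$, the maximal inequality between these two steps yields
$$\Pr(\Omega_{l-1}\setminus\Omega_l)\le4\gamma^{-1}(D+1)^La^{2\kappa}.$$
Hence $\Pr(\Omega_{L-2}^c)=O(a^\kappa)$.

For $l=L-1$, the right side of (18) is at most $a^2$, by the choice of $L$. This applies to $i$ and its neighbors. For each of these objects, Lemma 3.3a) gives $\Pr(\Omega_{L-2},\ \sigma_j^a\ne\sigma_j)\le a/\gamma$. Since $i$ is consistent in $\sigma$, the lemma follows. ∎

Let $\operatorname{err}(a)$ be the expected fraction of objects that are inconsistent in $\sigma^a$. Suppose that $\mathbf E|y_{iq}(0)|\le B$ for all $i,q$. An unsettled object violates the hypothesis of Lemma 3.4 for at most $(D+1)^{L+1}$ objects. Apply Markov's inequality to the two conditions of Definition 3.1, and note that $a^\kappa=O(1/T)$. For $a\le a_0$ we obtain
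$$\operatorname{err}(a)\le C'\left[\frac1T+\frac1N\,\mathbf E\,(A_T-A_{\theta T})\right],\tag{19}$$
with $C'=C'(M,D,\gamma,B)$. The same bound holds for the expected fraction of objects with $\sigma_i^a\ne\sigma_i$. Both bounds remain valid if the problem is random and the expectations include it.

**Theorem 3.2:** There is a constant $C_2=C_2(M,D,\gamma,\phi,B)$, independent of $N$, with the following property. For every problem with margin $\gamma$ and degree at most $D$, and every $\phi$-noisy initial assignment with $\mathbf E|y_{iq}(0)|\le B$,
$$\int_0^\infty\operatorname{err}\big(\exp(-e^u)\big)\,du\le C_2.$$
In particular, let $a_*<1/e$, and draw one step size for all objects so that $\log\log(1/a)$ is uniform on $[0,\log\log(1/a_*)]$. Then the expected fraction of inconsistent objects is at most $C_2/\log\log(1/a_*)$.

*Proof:* For $a=\exp(-e^u)$ we have $T=e^u/16$ and $du=dT/T$. The range $a>a_0$ and the term $1/T$ in (19) contribute a constant. By Fubini's theorem,
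$$\int_0^\infty(A_T-A_{\theta T})\frac{dT}T=A_\infty\log(1/\theta).$$
Now apply (15). ∎

**Remark 3.3:** The number of iterations is also independent of $N$. By Lemma 3.3b), if $a\ge a_*$ and we stop at step $k$ with the labels $\alpha(k)$, the error increases by at most $(D+1)\zeta_{a_*}(k)$.

### Stationary Images

For images from a fixed source, the step size need not be randomized.

**Definition 3.2:** A *stationary source* has the points of $\mathbb Z^d$ as objects and random data $(r,h,b)$ with a translation invariant law. The functions $r_{ij}$ vanish when $|i-j|$ exceeds a fixed range. Condition (2) and margin $\gamma$ hold almost surely, and $\mathbf E|b_{iq}|<\infty$. The initial scores are $y(0)=b+\xi$. The $\xi_{iq}$ are independent of each other and of $(r,h,b)$, with a common bounded unimodal density and finite mean.

No independence, mixing or ergodicity of $(r,h,b)$ is assumed. The *window* of side $\nu$ is the problem on $\{1,\dots,\nu\}^d$ obtained by freezing all outside objects at label 1 and including their effect in $h$. It satisfies (2) and has margin $\gamma$. Let $\operatorname{err}_\nu(a)$ be its error, averaged over the source.

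**Theorem 3.3:** For every stationary source:

a) Almost surely, the ODE on the whole lattice converges at every object, and the limit is a consistent unambiguous labeling $\sigma^\infty$.

b) $\displaystyle\lim_{a\to0}\ \limsup_{\nu\to\infty}\ \operatorname{err}_\nu(a)=0$. The same holds for the expected fraction of the window on which $\sigma^a$ differs from $\sigma^\infty$.

*Proof:* The equation $\dot z=\pi(y(0)+th+Rz)$ is globally Lipschitz in the supremum norm. Picard iteration gives a unique solution on the lattice. It is measurable and commutes with translations of the data, so its law is stationary.

Iterating (17) shows that the lattice and window solutions differ in $\ell^1$ by at most $2(3t)^l/l!$ at time $t$, at any object whose distance from the outside of the window exceeds $l$. For fixed $l$, the fraction of such objects tends to 1. Hence, for each fixed $t$,
$$\lim_{\nu\to\infty}\nu^{-d}\,\mathbf E A_t=\mathbf E\int_0^tw_0\,dt',\tag{20}$$
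where $A_t$ refers to the window and $w_0$ to the origin of the lattice. Apply (15) conditionally on $(r,h,b)$ and let $t\to\infty$. This gives
$$\mathbf E\int_0^\infty w_0\,dt\le C_1.$$

Thus, almost surely, $\int_0^\infty w_i\,dt<\infty$ for every $i$. By Lemma 2.1a), each $p_i(t)$ converges, and its limit must have zero ambiguity. Call the limit $\sigma^\infty$. If some label $q$ had more support at $i$ than $\sigma_i^\infty$, then $y_{iq}-y_{i\sigma_i^\infty}$ would tend to $+\infty$. This contradiction proves a).

By (19) and (20),
$$\limsup_{\nu\to\infty}\operatorname{err}_\nu(a)\le C'\left[\frac1T+\mathbf E\int_{\theta T}^\infty w_0\,dt\right],$$
which tends to zero with $a$. The same bound holds for the fraction of objects whose final label is not their most probable label at time $T$ in the window ODE. Far from the boundary, that label is $\sigma_i^\infty$ whenever the lattice solution has $p_{i\sigma_i^\infty}(T)>\frac34$. By a), the probability of this event tends to 1 as $T\to\infty$. This proves b). ∎

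### Lower Bounds

We finally show that Theorem 3.2 needs the random step size and has the best possible order. The construction uses geometrically growing waiting times, the mechanism behind the lower bounds in [10].

**Theorem 3.4:** There is an absolute constant $c>0$ such that the following hold with $M=2$, $D=3$, $\gamma=\frac18$, $\phi=1$ and $B=3$.

a) For every $a\in(0,1)$, some problem has $\operatorname{err}(a)\ge c$.

b) For every $a_*\le e^{-e}$, some problem has $\operatorname{err}(a)\ge c/\log\log(1/a_*)$ simultaneously for all $a\in[a_*,1)$.

*Proof:* Take a graph of degree at most 3, and call some of its vertices *seeds*. Put $r_{ij}(2,2)=\frac14$ on the edges, and let all other compatibilities be zero. Put $h_i=(\frac18,\frac14)$ at seeds and $h_i=(\frac14,\frac18)$ elsewhere. This problem has margin $\frac18$. An object with label 1 that has a neighbor with label 2 is inconsistent.

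Let $y_{i1}(0)$ and $-y_{i2}(0)$ be uniform on $[2,3]$. Then $x_i=y_{i2}-y_{i1}$ starts in $[-6,-4]$ and satisfies
$$\dot x_i=\pm\tfrac18+\tfrac14\sum_{j\text{ adjacent to }i}p_{j2},$$
with the plus sign at seeds.

We have $\dot x_i\ge\frac1{16}$ if $i$ is a seed or has a neighbor with $p_{j2}\ge\frac34$. By induction on $l$, an object within distance $l$ of a seed has $p_{i1}(t)\le c_le^{-t/16}$, where $c_l$ depends only on $l$.

In the other direction, $\dot x_i\le1$ always, so all $x_i\le-3$ until time 1. Also, $\dot x_i\le-\frac1{16}$ if $i$ is not a seed and all its neighbors have $x_j\le-3$. By induction, an object at distance at least $l\ge1$ from all seeds has $x_i(t)\le-4-t/16$ until time $(17/16)^{l-1}$, and hence $x_i\le-3$ until time $(17/16)^l$.

Lemma 3.4 now gives absolute constants $a_1\le e^{-e}$ and $C_3$ such that, for $a\le a_1$:

- a seed ends with label 2 with probability at least $\frac34$;
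- an object with no seed within distance $C_3\log\log(1/a)$ ends with label 1 with probability at least $\frac34$.

To prove b) for $a\le a_1$, take a path of length $\lceil C_3\log\log(1/a_*)\rceil+1$ with a seed at one end. With probability at least $\frac12$, the two ends get different labels, and then some object is inconsistent.

To prove a) for $a\le a_1$, use cubic expanders: there are $c_0>0$ and arbitrarily large 3-regular graphs in which every set $Y$ of at most half the vertices has at least $c_0|Y|$ outgoing edges [16]. Fix $k$ with $\zeta_a(k)\le0.01$, and let $X$ be the fraction of objects selecting label 2 at step $k$. Then $\mathbf EX\le0.26$ with no seeds, and $\mathbf EX\ge0.74$ when all objects are seeds.

The selection $\alpha_i(k)$ depends only on the seeds, the initial scores and the independent random draws within distance $k$ of $i$. So, for fixed $a$, we have $\operatorname{Var}X=O(1/N)$, and adding one seed changes $\mathbf EX$ by $O(1/N)$. For large $N$, some set of seeds therefore gives $\mathbf E|X-\frac12|\le0.01$.

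The final fraction of objects with label 2 then lies in $[\frac14,\frac34]$ with probability at least $0.9$. On this event, at least $c_0N/4$ edges join different labels, and at least $c_0N/12$ objects are inconsistent.

It remains to treat $a>a_1$. An isolated object that is not a seed selects label 2 in its first $J$ steps with probability at least $(1+e^6)^{-J}$. For a large absolute $J$, Lemma 3.3a) shows that it then keeps this inconsistent label with probability at least $\frac12$. Adding $N$ such objects to either construction covers this range of $a$, and at most halves the earlier bounds. ∎

## IV. CONCLUSION

We have shown that, for symmetric compatibility functions with a margin and noisy initial probabilities, the relaxation ODE spends a bounded expected time per object in ambiguous states. This gives the convergence anticipated in [1] in a form that does not depend on the size of the image. For a stationary source, one small step size serves all large images. For arbitrary problems of bounded degree, randomizing the step size is necessary and sufficient, and the optimal error is of order $1/\log\log(1/a_*)$. The constants have not been optimized and are too large to guide the choice of $a$ in practice. The proofs use pairwise compatibilities and a uniform margin. Higher-order compatibilities, and sources whose margins are not bounded away from zero, remain open.
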